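# Identifying and estimating weak Markov-switching AR(1) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order autoregressions whose coefficients follow a hidden Markov chain with $K$ states and whose errors are only uncorrelated. Their autocovariances carry at most $2K$ of the $K^2+K$ parameters, so the rank assumption of the existing moment estimator never holds when $K\ge2$. We recover the missing information without modelling the dependence of the errors. Our tool is an operator-valued version of Hamilton's filter that does not involve the law of the noise. Suppose that one regime prevails, in an explicit sense that allows arbitrary persistence, and that it is not the most volatile one. Then, for each noise satisfying moment, tail, mixing and nondegeneracy conditions, almost every parameter is locally identifiable among all weak models and is estimated at the rate $n^{-1/2+o(1)}$. For conditionally bounded noise we obtain $\sqrt n$-consistency and asymptotic normality. No martingale difference, symmetry or density assumption is made.

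*Keywords:* Weak AR models, Markov-switching models, Identifiability, Method of moments, Deconvolution, Asymptotic normality.

## 1. Introduction

Many time series alternate between long calm periods and shorter turbulent ones. Since Hamilton (1989), they are commonly described by autoregressions whose coefficients follow a hidden Markov chain. For independent errors the likelihood theory is well developed (Francq and Roussignol, 1998; Douc et al., 2004). Recent identifiability results, such as those of Balsells-Rodas et al. (2026), also take the observations to be Markovian given the regimes.

Much less is known about *weak* models, in which the errors are uncorrelated but may be dependent. Francq and Zakoïan (2001) studied their stationarity and second-order structure. Boubacar Maïnassara and Rabehasaina (2020) estimated them when the chain is observed. Boubacar Maïnassara, Bra and Rabehasaina (2025) posed the estimation problem for a hidden chain, under the name of weak ARHMC(1) model, and proposed to match autocovariances. They extended the method to higher orders in Boubacar Maïnassara et al. (2026).

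At order one, their asymptotic results assume that the Jacobian of the autocovariances has rank $K^2+K$. This rank never exceeds $2K$ (Remark 1), so the problem is left open for every $K\ge2$. Higher moments offer no direct remedy, since they bring in unknown moments of the noise. A likelihood would require the law of the whole noise process. We know of no published result that identifies all the parameters of this model when the noise is merely uncorrelated.

This paper makes two contributions. The first is a linear operator, depending only on the parameter, that turns any bounded function of the unobserved error and of the past into an observable function with the same mean (Theorem 1). It is valid for every stationary noise independent of the chain. One can therefore deconvolve the data at a trial parameter and check whether the resulting noise has light conditional tails.

The second is that this check supplies all the missing equations. For each admissible noise we prove the required rank condition at almost every parameter of an explicit open set, for any number of regimes (Theorem 2). Local identifiability, consistency and asymptotic normality follow (Theorems 3 and 4). The rank is computed at a fictitious transition matrix with negative entries, where the moment conditions become polynomial. Analytic continuation then carries it to genuine transition matrices.

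Several earlier ideas enter the construction. Its recursion is modelled on the filter of Hamilton (1989). For serially independent regimes it reduces to an alternating series of the kind used by Bordes et al. (2006) to invert a two-component mixture. The search for moments that are free of a nuisance distribution follows Bonhomme (2012). The role of complex zeros of Mellin transforms in inverting a random multiplication appears in Jacobsen et al. (2009).

Section 2 presents the model, and Section 3 the filter and the estimator. The main results are stated in Section 4, and their scope is discussed in Section 5. Section 6 contains the proofs.

## 2. Model and assumptions

Let $(\Delta_t)$ be an unobserved stationary Markov chain on $\{1,\dots,K\}$, $K\ge2$, with transition matrix $P=(p_{ij})$, $p_{ij}>0$, and invariant row vector $\pi$. We observe the stationary solution of

$$X_t=a_{\Delta_t}X_{t-1}+f_{\Delta_t}\eta_t,\qquad t\in\mathbb Z, \tag{2.1}$$

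where $|a_i|<1$ and $f_i\ne0$. The parameter $\theta=(a,f,P)$ has dimension $K^2+K$, and its true value is $\theta_0$.

Fix $\rho\in(0,1)$. Let $\mathbb H$ be the Hilbert space of sequences $\mathbf x=(x_0,x_1,\dots)$ with $\|\mathbf x\|^2=\sum_k\rho^{2k}x_k^2<\infty$. We write $(e,\mathbf x)=(e,x_0,x_1,\dots)$, $\mathbf X_t=(X_t,X_{t-1},\dots)$ and $\boldsymbol\eta_t=(\eta_t,\eta_{t-1},\dots)$. The contrast between the regimes is measured by

$$\Lambda=\frac{\max_i|f_i|}{|f_1|}\left(1+\frac{\max_i|a_i-a_1|}{\rho-\max_i|a_i|}\right).$$

Our parameter space $\Theta_\rho$ is the open set defined by

$$\max_i|a_i|<\rho,\qquad \max_i|f_i|>|f_1|,\qquad (4\Lambda^2+2)(1-p_{11})<\min_{i\ge2}p_{i1}. \tag{2.2}$$

Thus regime 1 prevails and is not the most volatile. The last inequality bounds a ratio of transition probabilities, so all regimes may be arbitrarily persistent. For example, with $a=(0.2,0.3)$, $f=(1,1.5)$ and $\rho=0.8$, it holds whenever $p_{12}\le p_{21}/15$.

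Let $\alpha_\eta$ denote the strong mixing coefficients of the noise, and put $\zeta=|\eta_0|/(1+\|\boldsymbol\eta_{-1}\|)$. We use the following assumptions.

**(A₁)** The process $(\eta_t)$ is strictly stationary, centred, uncorrelated, of variance one and independent of $(\Delta_t)$.

**(A₂)** For some $\nu>0$, $\sum_k\alpha_\eta(k)^{\nu/(2+\nu)}<\infty$ and $\mathbb E|\eta_0|^{4+2\nu}<\infty$.

**(A₃)** For some $\kappa>0$, $\mathbb E\exp(\zeta^\kappa)<\infty$.

**(A₄)** If $K=2$, then $\mathbb P(\eta_0\eta_1\neq0)>0$ and $\mathbb E|\eta_0|^s<\infty$, where $s$ is the integer of Theorem 2. If $K\ge3$, then all moments of $\eta_0$ are finite, and the sequences $k\mapsto\mathbb E(\eta_1^l\eta_0^{k-l})$, $l=0,1,\dots$, span a space of dimension at least $3(K-1)$ modulo eventually zero sequences.

**Remark 1.** Let $A=\operatorname{diag}(a)$ and $\mathbf v=(\pi_1f_1^2,\dots,\pi_Kf_K^2)(I-PA^2)^{-1}$. Under (A₁), Theorem 1 of Boubacar Maïnassara et al. (2025) gives

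$$c_k(\theta):=\mathbb E(X_kX_0)=\mathbf v(PA)^k\mathbf 1,\qquad k\ge0. \tag{2.3}$$

By the Cayley–Hamilton theorem, each $c_k$ is a polynomial in $c_0,\dots,c_{K-1}$ and the $K$ coefficients of the characteristic polynomial of $PA$. This is the recursion behind the ARMA representations of Francq and Zakoïan (2001) and Zhang and Stine (2001). Any family of autocovariances therefore has a Jacobian of rank at most $2K<K^2+K$.

**Remark 2.** Assumption (A₃) holds for any noise with stretched exponential tails. It also holds for a GARCH(1,1) noise with Gaussian innovations whose coefficient on the lagged variance is at most $\rho^2$. When $K=2$, such a noise is covered if it has enough moments.

The span in (A₄) is infinite-dimensional for an i.i.d. noise with infinite support. Indeed, a relation among the even $l$ gives a nonzero polynomial $R$ with $\mathbb E\{\eta_0^kR(\eta_0)\}=0$ for large $k$, whence $\mathbb E\{\eta_0^{2k}R(\eta_0)^2\}=0$. The span is also infinite-dimensional for the Gaussian products $\varepsilon_t\varepsilon_{t-1}$ and $\varepsilon_t^2\varepsilon_{t-1}/\sqrt3$, for which distinct even $l$ give distinct orders of growth. The second product is not a martingale difference.

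## 3. Estimation of the parameters

### 3.1. A filter that does not depend on the noise

Consider first two serially independent regimes with $|f_1|\ne|f_2|$, and write $a_i=b+\beta f_i$. Then

$$X_t-bX_{t-1}=f_{\Delta_t}(\eta_t+\beta X_{t-1}),$$

and the two factors are independent. Hence $\mathbb E|X_t-bX_{t-1}|^z=0$ at each complex root of $\pi_1|f_1|^z+\pi_2|f_2|^z=0$ where the moment exists, whatever the noise. These roots have positive real part exactly when the more volatile regime is the rarer one. For a Markov chain the two factors are dependent, and a filter is needed.

Let $L\mathbf x=((x_k-a_1x_{k+1})/f_1)_{k\ge0}$. This map is invertible on $\mathbb H$ when $|a_1|<\rho$. Put $\mathbf Y_t=L\mathbf X_t$ and

$$g_i(e,\mathbf y)=\left(\frac{f_ie+(a_i-a_1)(L^{-1}\mathbf y)_0}{f_1},\ \mathbf y\right),\qquad N(e,\mathbf y)=(e,L^{-1}\mathbf y).$$

Then $g_1$ is the identity and $\mathbf Y_t=g_{\Delta_t}(\eta_t,\mathbf Y_{t-1})$. For a map $\gamma$ of $\mathbb H$, define its lagged version by $(\tau\gamma)(e,\mathbf y)=(e,\gamma\mathbf y)$.

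A *word* is a finite formal product of letters $\tau^kg_i$ with $k\ge0$ and $i\ge2$. It acts on $\mathbb H$ by composition, and $g_1=1$ is the empty word. The series $O=\sum_\gamma O(\gamma)\gamma$ with summable coefficients form an algebra, of which $\tau$ is an endomorphism. In this algebra we consider the equations

$$O_1=1,\qquad O_j\sum_{i=1}^Kp_{i1}\,g_i\,\tau O_i=\sum_{i=1}^Kp_{ij}\,g_i\,\tau O_i,\qquad j\ge2. \tag{3.1}$$

They have the form of Hamilton's recursion for the odds of regime $j$ against regime 1, with the maps $g_i$ in place of likelihood ratios. Lemma 1 solves them by iteration from zero. With that solution, put

$$V=\Big(\sum_i\tau O_i\Big)\Big(\sum_ig_i\,\tau O_i\Big)^{-1},\qquad \mathcal R_\theta u(\mathbf x)=\sum_\gamma V(\gamma)\,u(N\gamma L\mathbf x). \tag{3.2}$$

**Theorem 1.** *Suppose that $\max_i|a_i|<\rho$ and $6(1-p_{11})<\min_{i\ge2}p_{i1}$. Let $(X_t)$ solve (2.1) with parameter $\theta$ and any strictly stationary, square-integrable noise independent of the chain. Then every bounded measurable $u$ on $\mathbb H$ satisfies $\sup|\mathcal R_\theta u|\le3\sup|u|$ and*

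$$\mathbb E\,\mathcal R_\theta u(\mathbf X_t)=\mathbb E\,u(\eta_t,\mathbf X_{t-1}). \tag{3.3}$$

*Moreover, $\theta$ and the law of $(X_t)$ determine the law of $(\eta_t)$.*

This theorem is proved in Section 6.1.

### 3.2. The estimator

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For an integer $h\ge1$, $M=2^h$ and $\xi\in\mathbb R^2$, let

$$u_{h,\xi}(e,\mathbf x)=\exp\{\mathrm i(\xi_1e+\xi_2x_0)\}\,\{1-\chi(e/M^2)\}\,\chi(\|\mathbf x\|^2/M^2).$$

These functions vanish unless a very large error follows a moderate past. Under (A₃), the right side of (3.3) is therefore very small for them. Define

$$Z_h(\theta,\mathbf x)=\Big((x_0x_k-c_k(\theta))_{0\le k\le3},\ \ \xi\mapsto\mathcal R_\theta u_{h,\xi}(\mathbf x)\Big).$$

It takes values in $\mathbb R^4\times L^2(\mathbb R^2,(1+|\xi|^2)^{-4}d\xi)$, which we regard as a real Hilbert space. With $\hat{\mathbf X}_t=(X_t,\dots,X_1,0,\dots)$, put

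$$\hat G_h(\theta)=\frac1n\sum_{t=1}^nZ_h(\theta,\hat{\mathbf X}_t),\qquad G_h(\theta)=\mathbb E_{\theta_0}Z_h(\theta,\mathbf X_0).$$

Let $h_n$ be the largest integer with $h_n^5+h_n^4\le\frac12\log n$. Given a compact set $\mathcal V\subset\Theta_\rho$, our estimator is any measurable

$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\mathcal V}\ \max_{1\le h\le h_n}\exp(h^5)\,\|\hat G_h(\theta)\|. \tag{3.4}$$

## 4. Asymptotic properties

### 4.1. The rank condition

For a given noise, call $\theta_0$ *regular* if, for all large $h$ and every direction $\dot\theta$,

$$\|DG_h(\theta_0)\dot\theta\|\ge2\exp(-h^4)\,|\dot\theta|. \tag{4.1}$$

**Theorem 2.** *Let $\mathcal K$ be a compact subset of $\Theta_\rho$. There is an integer $s$, depending only on $\mathcal K$ and $\rho$, such that for every noise satisfying* (A₁) *and* (A₄)*, Lebesgue-almost every $\theta_0\in\mathcal K$ is regular.*

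Section 6.2 is devoted to the proof.

### 4.2. Identifiability, consistency and asymptotic normality

**Theorem 3.** *Assume* (A₁) *and* (A₃)*, and let $\theta_0\in\Theta_\rho$ be regular. The following hold for every sufficiently small compact neighbourhood $\mathcal V$ of $\theta_0$.*

*(i) If a parameter $\theta\in\mathcal V$ and any noise satisfying* (A₁) *generate the law of $(X_t)$, then $\theta=\theta_0$ and that noise has the law of $(\eta_t)$.*

*(ii) If* (A₂) *also holds, there is a constant $C$ such that, with probability tending to one,*

$$|\hat\theta_n-\theta_0|\le n^{-1/2}\exp\{C(\log n)^{4/5}\}.$$

When $\zeta$ is bounded, a single value of $h$ gives exact moment conditions. This case includes bounded noises, and the GARCH noises of Remark 2 with bounded innovations.

**Theorem 4.** *Assume* (A₁) *and* (A₂)*, let $\zeta$ be bounded, and let $\theta_0\in\Theta_\rho$ be regular. Fix $h$ large enough, and let $\tilde\theta_n$ minimize $\|\hat G_h\|$ over a sufficiently small compact neighbourhood of $\theta_0$. Then*

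$$\sqrt n(\tilde\theta_n-\theta_0)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,(J^*J)^{-1}\Sigma(J^*J)^{-1}\big),$$

*where $J=DG_h(\theta_0)$, $J^*$ is its adjoint, and $\Sigma=\sum_{k\in\mathbb Z}\operatorname{Cov}\{J^*Z_h(\theta_0,\mathbf X_0),J^*Z_h(\theta_0,\mathbf X_k)\}$.*

Both theorems are proved in Section 6.3.

## 5. Conclusion

The independence between the chain and the noise contains information that the autocovariances miss. On $\Theta_\rho$ it is generically enough to recover all $K^2+K$ parameters, together with the law of the noise.

The results have three limits. They are local, as is the consistency statement of Boubacar Maïnassara et al. (2025), and we do not exclude a distant equivalent parameter. Condition (2.2) is only sufficient, and it does not cover the design simulated in that paper. Finally, the weights in (3.4) are chosen for the proof, and their finite-sample calibration remains to be studied.

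## 6. Proofs

The letter $C$ denotes constants that may change from line to line. Matrices $P$, real or complex, always have unit row sums.

### 6.1. Proof of Theorem 1

A *run* of a word is a maximal block of adjacent letters along which the exponent of $\tau$ increases by one at each step. Let $|\gamma|$ be the number of runs of $\gamma$. Since $|\gamma\gamma'|\le|\gamma|+|\gamma'|$, the formula $\|O\|_w=\sum_\gamma|O(\gamma)|w^{|\gamma|}$ defines a Banach algebra norm for each $w\ge1$.

**Lemma 1.** *On the open set of complex matrices satisfying*

$$4w\sum_{j\ge2}|p_{1j}|+\max_{i\ge2}\Big\{|p_{i1}|+2\sum_{j\ge2}|p_{ij}|\Big\}<2|p_{11}|, \tag{6.1}$$

*system (3.1) has a solution that is holomorphic in $P$ and satisfies $\sum_{j\ge2}\|O_j\|_w\le\frac12$ and $\|V\|_w\le3$. If $P=\mathbf 1\pi$ with $\pi$ close to $(1,0,\dots,0)$, then $V=(\sum_j\pi_jg_j)^{-1}$.*

For a stochastic matrix, (6.1) reads $(4w+2)(1-p_{11})<\min_{i\ge2}p_{i1}$.

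*Proof.* Put $\|O\|_+=\|g_i\,\tau O\|_w$, which does not depend on $i\ge2$. Counting runs gives

$$\|1\|_+=w,\quad\|O\|_w\le\|O\|_+,\quad\|g_i\,\tau O\|_+=\|O\|_+,\quad\|OO'\|_+\le\|O\|_+\|O'\|_w.$$

Starting from zero, iterate the two systems

$$O_j\leftarrow\frac{p_{1j}+\sum_{i\ge2}(p_{ij}-p_{i1}O_j)\,g_i\,\tau O_i}{p_{11}},\qquad z_j\leftarrow\frac{w|p_{1j}|+\sum_{i\ge2}(|p_{ij}|+|p_{i1}|z_j)z_i}{|p_{11}|},\qquad j\ge2.$$

The scalar iterates increase, and (6.1) keeps $\sum_jz_j\le\frac12$. By induction, the $\|\cdot\|_+$ norm of each increment of $O_j$ is at most the corresponding increment of $z_j$. The first iteration therefore converges to a solution of (3.1) with $\sum_{j\ge2}\|O_j\|_+\le\frac12$. It is holomorphic by Vitali's theorem, and a Neumann series gives $\|V\|_w\le3$.

If $P=\mathbf1\pi$, the scalars $O_j=\pi_j/\pi_1$ solve (3.1). For $\pi$ close to $(1,0,\dots,0)$, the iteration is a contraction of a small ball about zero that contains this solution. This proves the last assertion. ∎

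Take $w=1$. Let $\mu_i$ be the law of $(\mathbf Y_0;\eta_1,\eta_2,\dots)$ restricted to the event $\{\Delta_1=i\}$. Words act on the first component, and series act on finite signed measures by taking image measures. Let

$$\sigma(\mathbf y;e_1,e_2,\dots)=((e_1,\mathbf y);e_2,\dots),$$

so that $\sigma O=(\tau O)\sigma$.

Given the whole noise and $(\Delta_t)_{t\le1}$, the variable $\Delta_2$ has law $(p_{\Delta_1j})_j$. By stationarity,

$$\mu_j=\sum_ip_{ij}\,g_i\sigma\mu_i.$$

Put $d_j=\mu_j-O_j\mu_1$, so that $d_1=0$. Then

$$d_j=\sum_i(p_{ij}-p_{i1}O_j)\,g_i\sigma(O_i\mu_1+d_i)=\sum_{i\ge2}(p_{ij}-p_{i1}O_j)\,g_i\sigma d_i,$$

because the terms in $\mu_1$ cancel by (3.1). In total variation norm this yields

$$\sum_{j\ge2}\|d_j\|\le\sum_{i\ge2}(1-p_{i1}/2)\|d_i\|.$$

Hence $\mu_j=O_j\mu_1$ for all $j$.

It follows that $(\mathbf Y_1;\eta_2,\dots)$ has law $(\sum_ig_i\,\tau O_i)\sigma\mu_1$, while $((\eta_1,\mathbf Y_0);\eta_2,\dots)$ has law $(\sum_i\tau O_i)\sigma\mu_1$. The series $V$ maps the first law to the second. Integrating $u\circ N$ gives (3.3).

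The same relation and stationarity show that the law of $(\mathbf Y_0;\eta_1,\dots,\eta_{k-1})$ determines that of $(\mathbf Y_0;\eta_1,\dots,\eta_k)$. The last assertion follows by induction. ∎

### 6.2. Proof of Theorem 2

By compactness it suffices to work near a fixed $\bar\theta=(\bar a,\bar f,\bar P)\in\Theta_\rho$. Relabel the regimes $2,\dots,K$ so that $|\bar f_K|>|\bar f_1|$. Choose $w>\Lambda(\bar\theta)^2$ such that $\bar P$ satisfies (6.1), and let $\mathcal A$ be a small closed ball about $(\bar a,\bar f)$.

Inequality (6.1) holds along the segment from $\bar P$ to $\mathbf1(1,0,\dots,0)$. Let $\mathcal U$ be a thin convex complex neighbourhood of this segment. We may assume that, near its closure, (6.1) holds, $\rho\max_i\sum_j|p_{ij}|<1$, and the invariant vector of $P$ is holomorphic.

**Lemma 2.** *For $(a,f)\in\mathcal A$ and $P\in\mathcal U$, the function $\mathcal R_\theta u(\mathbf x)$ is holomorphic in $P$. Each of its derivatives of order at most two in $(\theta,\mathbf x)$ is bounded by $C\|u\|_{C^2}(1+\|\mathbf x\|)^l$, where $l$ is the number of differentiations in $\theta$.*

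*Proof.* A run maps $\mathbf y$ to the sequence $\mathbf y'$ given by

$$x_k=a_{\delta_k}x_{k+1}+f_{\delta_k}y_k,\qquad f_1y'_k=f_{\delta_k}y_k+(a_{\delta_k}-a_1)x_{k+1},$$

where $\delta_k=i$ if the run contains $\tau^kg_i$, and $\delta_k=1$ otherwise. Thus

$$|x_{k+1}|\le\max_i|f_i|\sum_{l\ge0}(\max_i|a_i|)^l\,|y_{k+1+l}|.$$

The shift has norm $1/\rho$ on $\mathbb H$, so the run has norm at most $\Lambda$, whatever its length.

This bound also holds for complex $(a,f)$. By Cauchy's estimates, $N\gamma L$ and its first two derivatives in $(a,f)$ have norm at most $Cw^{|\gamma|/2}$. Likewise, $V$ and its first two derivatives in $P$ are bounded in $\|\cdot\|_w$. The chain rule now allows us to differentiate (3.2) term by term. ∎

From now on the law of the noise is fixed, and $\mathbb E_\theta$ denotes expectation under $\theta$.

**Lemma 3.** *Let $F(\theta,e,\mathbf x)$ be holomorphic in $P\in\mathcal U$. Suppose that its derivatives of order at most two are continuous and bounded by $B(1+|e|+\|\mathbf x\|)^d$, and that $\mathbb E|\eta_0|^{d+2}<\infty$. For $\max_i|a_i|<\rho$, the expectations of $F(\theta,\eta_0,\mathbf X_0)$ and of $\partial_\theta F(\theta,\eta_0,\mathbf X_0)$ extend holomorphically to $P\in\mathcal U$. The first is differentiable in $\theta$ and obeys the product rule. Both extensions and this derivative are bounded by $CB$. If $F$ is a polynomial in finitely many coordinates of $(e,\mathbf x)$, its expectation is also analytic in $(a,f)$.*

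*Proof.* Let $\varphi(\delta)$ be the expectation of $F$ when the path of the chain is frozen at $\delta$. Changing $\delta$ at times $t\le-l$ changes $\mathbf X_0$, and its derivatives in $(a,f)$, by $O(\rho^l)$ in $L^{d+2}$. It therefore changes $\varphi$ and $\partial_\theta\varphi$ by at most $CB\rho^l$.

Let $\varphi_l(\delta)$ be the value of $\varphi$ at the path equal to $\delta$ on $[-l,0]$ and to 1 before, and put $\varphi_{-1}=0$. For stochastic $P$,

$$\mathbb E_\theta F=\sum_{l\ge0}\ \sum_{\delta_{-l},\dots,\delta_0}\pi_{\delta_{-l}}\,p_{\delta_{-l}\delta_{1-l}}\cdots p_{\delta_{-1}\delta_0}\,(\varphi_l-\varphi_{l-1})(\delta).$$

On $\mathcal U$ the $l$th term is at most $CB(\rho\max_i\sum_j|p_{ij}|)^l$. The series and its termwise derivative thus converge uniformly. The same expansion applies to $\partial_\theta F$. For polynomial $F$ the bounds remain valid at complex $(a,f)$. ∎

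We next construct the fictitious transition matrix. Choose $\epsilon_0>0$ such that $\mathbf1\pi\in\mathcal U$, and the last assertion of Lemma 1 applies, whenever

$$\sum_j\pi_j=1,\qquad\sum_{j\ge2}|\pi_j|<\epsilon_0|\pi_1|. \tag{6.2}$$

Choose an even $m\ge4$ with $|f_1/f_K|^m<\epsilon_0$ on $\mathcal A$. This is where we use that regime 1 is not the most volatile. If $K=2$, take $s=2m+3$. If $K\ge3$, enlarge $m$ until the sequences of (A₄) with $l\le m$ span at least $3(K-1)$ dimensions.

Write $D_l=\sum_j\pi_jf_j^l$. Let $\mathcal D$ be the set of real triples $(a,f,\pi)$ such that $\max_i|a_i|<\rho$, $f_K$ has the sign of $\bar f_K$, (6.2) holds, and $D_m=0$. Here the $\pi_j$ may be negative, and the $f_j$ with $j<K$ may vanish.

In the coordinates $a$, $f$ and $(\pi_j/\pi_1)_{1<j<K}$, the set $\mathcal D$ is open. It is connected, because $f_1^m$ and these ratios can be shrunk to zero by a common factor. Almost everywhere on $\mathcal D$, all the $a_j$, $f_j$, $\pi_j$ and $D_0,\dots,D_{m-1}$ are nonzero.

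For a form $Q(y,x)$ of degree $m$, put $q_j(e,x)=Q(a_jx+f_je,x)$. The map $Q\mapsto\sum_j\pi_jq_j$ is triangular on monomials, with diagonal entries $D_m,\dots,D_0$. When $D_0,\dots,D_{m-1}$ are nonzero, there is thus a unique $Q$ with leading term $y^m$ such that

$$\sum_j\pi_jq_j=0. \tag{6.3}$$

Its coefficients are rational functions on $\mathcal D$. Let $\theta_*=(a,f,\mathbf1\pi)$ and $\mathbb E_*=\mathbb E_{\theta_*}$.

Finally, put $\Gamma=(c_0,c_1)$ if $K\ge3$. If $K=2$, put $\Gamma=(c_{-1},c_0,c_1,\det PA)$, where $c_{-1}=\mathbf vA^{-1}\mathbf1$ extends the recursion of Remark 1 one step backwards.

**Lemma 4.** *At almost every point of $\mathcal D$, the differentials at $\theta_*$ of $\Gamma$ and of the functions*

$$\theta\mapsto\mathbb E_\theta\{Q(X_0,X_{-1})X_{-1}^k\},\qquad k\ge0, \tag{6.4}$$

*with $Q$ held fixed, have no common nonzero null vector. If $K=2$, the values $k=0$ and $k=m$ suffice.*

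*Proof.* For a form $r$ of degree $m$, let $\Phi_i(r)$ be the sequence

$$\Phi_i(r)_k=\mathbb E_*\{r(\eta_0,X^{(i)})(X^{(i)})^k\},\qquad X^{(i)}=a_iX_{-2}+f_i\eta_{-1},$$

and let $\bar\Phi=\sum_i\pi_i\Phi_i$. Summing over $\Delta_0$ in (6.4), with $\Delta_{-1}=i$, replaces $Q$ by the form $\sum_jp_{ij}Q(a_jx+f_je,x)$. By (6.3) this form vanishes at $\theta_*$. The derivative of (6.4) in a direction $\dot\theta$ is therefore $\sum_i\pi_i\Phi_i(r_i)_k$, where

$$r_i=\sum_j\dot p_{ij}\,q_j+\sum_j\pi_j\,\frac{\dot f_je+\dot a_jx}{f_j}\,\partial_eq_j. \tag{6.5}$$

Let $\dot\theta$ be a common null vector. After denominators are cleared, each determinant below is analytic on the connected set $\mathcal D$. It is thus enough to show that it is nonzero at one point.

**⋄ Case 1: $K=2$.** Write $a_i=b+\beta f_i$ and $\ell=e+\beta x$. Then $Q=(y-bx)^m$ and $q_j=f_j^m\ell^m$. Since $\det PA=a_1a_2(p_{11}-p_{21})$, the two rows of $\dot P$ are equal. Formula (6.5) becomes

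$$r_1=r_2=\dot D_m\,\ell^m+mD_{m-1}\dot b\,x\ell^{m-1}.$$

Write $X=X_{-1}$ and $\ell=\eta_0+\beta X$. The equations for $k=0,m$ give $\dot D_m=\dot b=0$, provided that

$$T=\mathbb E_*(\ell^m)\,\mathbb E_*(X^{m+1}\ell^{m-1})-\mathbb E_*(X\ell^{m-1})\,\mathbb E_*(X^m\ell^m)\ne0.$$

To check this, take $b=0$ and $f=(1,\lambda)$, so that $D_l=(1-\lambda^{l-m})/(1-\lambda^{-m})$. Put $\vartheta_l=\mathbb E(\eta_0^{m-l}\eta_{-1}^{m+l})$ and $\vartheta'=\mathbb E(\eta_0^{m-1}\eta_{-1}^m\eta_{-2})$. Since $X=f_{\Delta_{-1}}(\eta_{-1}+\beta X_{-2})$, $D_m=0$ and $D_{m+2}=(1+\lambda)D_{m+1}$, we have

$$\mathbb E_*(X^m\ell^m)=m\beta D_{m+1}\vartheta_1+O(\beta^2),$$

$$\mathbb E_*(X^{m+1}\ell^{m-1})=D_{m+1}\big[\vartheta_1+\beta\{(m-1)(1+\lambda)\vartheta_2+(m+1)D_1\vartheta'\}\big]+O(\beta^2).$$

If $\vartheta_1\ne0$, then $T\ne0$ at $\beta=0$. If $\vartheta_1=0$, the coefficient of $\beta$ in $T$ is nonzero for large $|\lambda|$, because $\vartheta_2>0$ by (A₄) and $D_1\to1$.

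Put $\tilde a=\sum_i\pi_ia_i=b+\beta D_1$ and $\lambda=f_2/f_1$. Among parameters whose transition matrix has equal rows, $(D_m,b,\tilde a,\lambda,f_1)$ are local coordinates. There $c_1=\tilde ac_0$ and $c_0=D_2/(1-\sum_i\pi_ia_i^2)\neq0$, so $\dot{\tilde a}=0$.

On $\{D_m=0\}$ the ratio $c_{-1}/c_0$ is a rational function of $(b,\tilde a,\lambda)$. At $b=0$ the vector $\mathbf v$ is proportional to $(\pi_if_i^2)_i$, and

$$\frac{c_{-1}}{c_0}=\frac{D_1^2}{\tilde aD_2}=\frac{(1-\lambda^{1-m})^2}{\tilde a(1-\lambda^{-m})(1-\lambda^{2-m})}.$$

This is not constant in $\lambda$. Hence $\dot\lambda=0$ almost everywhere, and then $\dot c_0=0$ gives $\dot f_1=0$.

**⋄ Case 2: $K\ge3$.** We claim that the following sequences are linearly independent almost everywhere:

$$\Phi_i(q_j),\qquad\bar\Phi(x\,\partial_eq_j),\qquad\bar\Phi(e\,\partial_eq_j),\qquad1\le i\le K,\quad2\le j\le K. \tag{6.6}$$

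Grant the claim, and eliminate $q_1$ from (6.5) by (6.3). Each row of $\dot P$ must then be proportional to $\pi$, and hence zero, since it sums to zero. Also $\dot a=t_1f$ and $\dot f=t_2f$ for two scalars $t_1,t_2$. The derivative of $c_1/c_0=\sum_j\pi_ja_j$ is $t_1D_1$, so $t_1=0$. The derivative of $c_0$ is then $2t_2c_0$, so $t_2=0$.

It remains to find one point at which (6.6) is independent.

*Step 1: choice of $f_2,\dots,f_K$.* For $\phi\ne0$, let

$$\Phi^\phi(r)_k=\mathbb E\{r(\eta_0,\phi\eta_{-1})(\phi\eta_{-1})^k\},\qquad k\ge k_0,$$

and let $\mathcal E_\phi$ be the range of $\Phi^\phi$. Then $\mathcal E_\phi=\{(\phi^kz_k)_k:z\in\mathcal E_1\}$. Take $k_0>m$ so large that no nonzero element of $\mathcal E_1$ is eventually zero. By (A₄), $\dim\mathcal E_1\ge3(K-1)$.

We can therefore choose finite index sets $I_1,\dots,I_K$, each lying to the right of the previous one, such that restriction to each $I_i$ is an isomorphism of $\mathcal E_1$ onto $\mathbb R^{I_i}$. Let $I=I_2\cup\dots\cup I_K$.

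A basis of $\mathcal E_1$ gives bases of $\mathcal E_{f_2},\dots,\mathcal E_{f_K}$. The determinant of their restrictions to $I$ is a polynomial in $f_2,\dots,f_K$. In its Laplace expansion, the monomial $\prod_{i\ge2}\prod_{k\in I_i}f_i^k$ occurs exactly once, with a nonzero coefficient. Fix nonzero $f_2,\dots,f_K$, with $f_K$ of the prescribed sign, at which the determinant does not vanish.

*Step 2: choice of slopes.* For each $i\ge2$, the polynomial curve $\beta\mapsto\Phi^{f_i}((e+\beta x)^m)$ spans $\mathcal E_{f_i}$. Its values and first two derivatives at $K-1$ generic points are linearly independent. To see this, select $3(K-1)$ linearly independent coordinates of the curve. As the points merge, the corresponding determinant, divided by a product of differences of the points, tends to a nonzero multiple of the Wronskian of these coordinates. That Wronskian is not identically zero.

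Fix small distinct generic $\beta_2,\dots,\beta_K$, put $\beta_1=\beta_K$, and let $\ell_j=e+\beta_jx$. By Step 1, the restrictions to $I$ of

$$\Phi^{f_i}(\ell_j^m),\qquad\Phi^{f_K}(x\ell_j^{m-1}),\qquad\Phi^{f_K}(x^2\ell_j^{m-2}),\qquad2\le i,j\le K, \tag{6.7}$$

are linearly independent.

*Step 3: a first limit.* For small $f_1\ne0$ and small $\epsilon$, take $b=-f_1\beta_1$ and $a_j=b+f_j\beta_j$, so that $a_1=0$. Take $(\pi_1,\pi_2,\pi_K)$ proportional to

$$\big(f_1^{-m},\ \epsilon f_2^{-m},\ -(1+\epsilon)f_K^{-m}\big),$$

and the other $\pi_j$ equal to zero. This is a point of $\mathcal D$ at which $D_0,\dots,D_{m-1}$ are nonzero.

Write $Q=\sum_lQ_l\,(y-bx)^{m-l}x^l$ with $Q_0=1$. Then $q_j=\sum_lQ_l\,(f_j\ell_j)^{m-l}x^l$. With $d=\beta_2-\beta_1\ne0$, equation (6.3) gives

$$Q_l=-\epsilon\binom ml\frac{d^l}{f_1^{-l}-f_K^{-l}}+O(\epsilon^2),\qquad l\ge1.$$

Consequently, as $\epsilon\to0$,

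$$\frac{(\ell_j\partial_e-m)q_j}{\epsilon f_j^m}\longrightarrow\omega_j:=\sum_{l=1}^ml\binom ml\frac{(df_1/f_j)^l}{1-(f_1/f_K)^l}\,x^l\ell_j^{m-l}.$$

Replacing $e\,\partial_eq_j$ in (6.6) by the left side does not change the span. It is thus enough to prove that, at $\epsilon=0$, the sequences

$$\Phi_i(\ell_j^m),\qquad\bar\Phi(x\ell_j^{m-1}),\qquad\bar\Phi(\omega_j),\qquad1\le i\le K,\quad2\le j\le K, \tag{6.8}$$

are linearly independent for some small $f_1\neq0$.

*Step 4: a second limit.* Let $f_1\to0$. Since $a_1=0$, we have exactly $\Phi_1=\Phi^{f_1}$. At $f_1=0$ we have $\pi=(1,0,\dots,0)$ and $X_{-2}=0$, so $\Phi_i\to\Phi^{f_i}$ termwise for $i\ge2$. Because $k\ge k_0>m$, also

$$\bar\Phi/\pi_K=\Phi_K-(f_K/f_1)^m\Phi_1\longrightarrow\Phi^{f_K}.$$

After its first term is removed, $\omega_j/f_1^2$ tends to a nonzero multiple of $x^2\ell_j^{m-2}$.

After these operations, the members of (6.8) other than the $\Phi_1(\ell_j^m)$ converge to nonzero multiples of (6.7). For small $f_1$ they are therefore independent, and every $z$ in their span satisfies

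$$\max_{I_1}|z_k|\le C\max_I|z_k|.$$

The remaining members $\Phi^{f_1}(\ell_j^m)$ are polynomial in $f_1$ and independent at $f_1=f_K$. They are thus independent for all small $f_1\ne0$. They lie in $\mathcal E_{f_1}$, whose elements satisfy

$$\max_I|z_k|\le C|f_1|\max_{I_1}|z_k|.$$

For small $f_1$ the two spans meet only at zero. This proves the claim. ∎

**Lemma 5.** *Let $P_*\in\mathcal U$ be real, and let $\mathcal B\subset\mathcal U$ be a closed real ball. There is a constant $C$ such that every holomorphic $F$ on $\mathcal U$ with $|F|\le1$ satisfies*

$$\int_{\mathcal B}\log\frac1{|F(P)|}\,dP\le C\log\frac1{|F(P_*)|}.$$

*Proof.* Assume $F(P_*)\ne0$, and let $P$ lie in the convex hull of $\mathcal B$ and $P_*$. The function $z\mapsto-\log|F(P_*+z(P-P_*))|$ is defined on a fixed bounded convex complex neighbourhood of $[0,1]$. There it is the sum of a nonnegative harmonic function and of Green functions.

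The integral of each summand over $[0,1]$ is at most $C$ times its value at zero. If the summand has no pole in a fixed compact neighbourhood of $[0,1]$, this is Harnack's inequality. Otherwise its integral is bounded above, and its value at zero is bounded below. Integration in polar coordinates about $P_*$ completes the proof. ∎

*End of the proof of Theorem 2.* By Lemma 4 and Fubini's theorem, for almost every $(a,f)\in\mathcal A$ there is a $\pi$ at which the conclusion of that lemma holds. Fix such a triple and put $P_*=\mathbf1\pi$. Select $K^2+K$ linearly independent differentials among those of Lemma 4. For each selected $k$ and for $M=2^h$, define

$$W_M(y,\mathbf x)=Q(y,x_0)\,\chi(y/M^3)\,x_0^k\,\chi(\|\mathbf x\|^2/M^2),$$

$$U_M(e,\mathbf x)=\sum_j\pi_jW_M(a_jx_0+f_je,\mathbf x).$$

These functions are held fixed when $\theta$ varies. They have two useful properties.

First, (6.3) shows that, for large $M$, $U_M$ vanishes when $|e|\le2M^2$. Hence $U_M=\tilde U_M(e,x_0)\,u_{h,0}$, where $\tilde U_M$ is smooth, compactly supported, and has $H^4$ Sobolev norm at most $M^C$. By Fourier inversion, $U_M$ is a superposition of the $u_{h,\xi}$. Put

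$$J_M(P)=\mathbb E_\theta\{\partial_\theta\mathcal R_\theta U_M(\mathbf X_0)\},\qquad\theta=(a,f,P).$$

For a true parameter $\theta_0=(a,f,P)$, the Cauchy–Schwarz inequality gives

$$|J_M(P)\dot\theta|\le M^C\|DG_h(\theta_0)\dot\theta\|. \tag{6.9}$$

Second, $\mathcal R_{\theta_*}U_M=W_M$ by Lemma 1. By Lemmas 2 and 3, $J_M$ is holomorphic and bounded by $M^C$ on $\mathcal U$. Both sides of (3.3) with $u=U_M$ are holomorphic in $P$, so that identity extends to $\mathcal U$. Differentiating it at $\theta_*$ gives

$$J_M(P_*)=\partial_\theta\,\mathbb E_\theta\{U_M(\eta_0,\mathbf X_{-1})-W_M(\mathbf X_0)\}\big|_{\theta=\theta_*}.$$

The functions $U_M$ and $W_M-Q(y,x_0)x_0^k$ vanish on a ball of radius $M/C$. They satisfy the bounds of Lemma 3 with $d=m+k+1$ and $B=C/M$. Hence $-J_M(P_*)$ converges to the differential of (6.4).

Let $F_h(P)$ be the determinant formed by the selected rows of $D\Gamma$ and the selected $J_M(P)$. We have shown that $|F_h|\le\exp(Ch)$ on $\mathcal U$ and that $|F_h(P_*)|\ge1/C$ for large $h$. Apply Lemma 5 to $\exp(-Ch)F_h$ and a ball $\mathcal B$ about $\bar P$. Markov's inequality gives

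$$\operatorname{Leb}\{P\in\mathcal B:|F_h(P)|<\exp(-h^3)\}\le C/h^2.$$

By the Borel–Cantelli lemma, for almost every $P\in\mathcal B$ we have $|F_h(P)|\ge\exp(-h^3)$ for all large $h$. The smallest singular value of the matrix is then at least $\exp(-h^3-Ch)$.

Finally, $|D\Gamma\,\dot\theta|\le C\|DG_h(\theta_0)\dot\theta\|$ at almost every $\theta_0$. This is immediate for $K\ge3$. For $K=2$, the relations

$$c_{k+1}=\operatorname{tr}(PA)\,c_k-\det(PA)\,c_{k-1},\qquad k=0,1,2,$$

express $\Gamma$ smoothly in terms of $c_0,\dots,c_3$ wherever $\det PA\ne0$ and $c_0c_2\ne c_1^2$. The latter condition is generic, since $c_0c_2-c_1^2\to v_1v_2(a_1-a_2)^2$ when $P\to I$ with the invariant vector fixed.

Together with (6.9), this proves (4.1) for almost every $(a,f)\in\mathcal A$ and almost every $P\in\mathcal B$. The set of regular parameters is measurable, because $DG_h(\theta_0)$ is continuous in $\theta_0$. Fubini's theorem completes the proof. ∎

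### 6.3. Proofs of Theorems 3 and 4

We start with a deterministic lemma.

**Lemma 6.** *Given $B,R>0$, the following holds for every large enough $h_0$. Let $H_h$, $h_0\le h\le h_1$, be $C^2$ maps on the ball of centre $\theta_0$ and radius $\exp(-h_0^4)/B$, and let $\theta$ belong to this ball. Suppose that, for all these $h$ and all $\dot\theta$,*

$$\|D^2H_h\|\le B,\quad\|DH_h(\theta_0)\dot\theta\|\ge\exp(-h^4)|\dot\theta|,\quad\max\{\|H_h(\theta_0)\|,\|H_h(\theta)\|\}\le R\exp(-h^5).$$

*Then $|\theta-\theta_0|\le4R\exp(h_1^4-h_1^5)$.*

*Proof.* Put $d=|\theta-\theta_0|$. If $d\le\exp(-h^4)/B$, Taylor's formula gives

$$2R\exp(-h^5)\ge\exp(-h^4)d-\tfrac12Bd^2\ge\tfrac12\exp(-h^4)d.$$

Thus $d\le4R\exp(h^4-h^5)$. For large $h$ this is at most $\exp\{-(h+1)^4\}/B$, and the result follows by induction. ∎

*Proof of Theorem 3(i).* Suppose that a parameter $\theta$ near $\theta_0$ and a noise $(\eta'_t)$ satisfying (A₁) generate the law of $(X_t)$. The first four components of $G_h(\theta)$ then vanish.

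For large $M=2^h$, the event $u_{h,\xi}(\eta'_0,\mathbf X_{-1})\ne0$ implies

$$|X_0|\ge M^2/C,\qquad\|\mathbf X_{-1}\|\le2M.$$

The probability of this last event depends only on the law of $(X_t)$. In the true representation it forces $\zeta\ge M/C$, because $\|\boldsymbol\eta_{-1}\|\le C\|\mathbf X_{-1}\|$. Theorem 1 therefore gives, for large $h$,

$$\|G_h(\theta)\|\le C\,\mathbb P(\zeta\ge2^h/C). \tag{6.10}$$

By (A₃) there is an $R$, independent of $\theta$ and of $(\eta'_t)$, such that $\|G_h(\theta)\|\le R\exp(-h^5)$ for all $h\ge1$. This applies in particular to $\theta_0$.

We have $\|u_{h,\xi}\|_{C^2}\le C(1+|\xi|^2)$ uniformly in $h$, so Lemma 2 bounds $D^2G_h$ uniformly in $h$. Lemma 6 with $h_1\to\infty$ gives $\theta=\theta_0$ when $\mathcal V$ is small. Theorem 1 then identifies the law of the noise. ∎

*Proof of Theorem 3(ii).* Restarting (2.1) from zero at time $t-l$ changes $\mathbf X_t$ by $O(\rho^l)$ in $L^{4+2\nu}$. By Lemma 2, each component of $Z_h(\theta_0,\mathbf X_t)$ and of $\partial_\theta Z_h(\theta_0,\mathbf X_t)$ is bounded in $L^{2+\nu}$ by $C(1+|\xi|^2)$. In that norm it lies within $C(1+|\xi|^2)\rho^l$ of a function of $(\Delta_k,\eta_k)_{t-l<k\le t}$. The same estimate controls the replacement of $\mathbf X_t$ by $\hat{\mathbf X}_t$.

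The mixing coefficients $\alpha$ of $(\Delta_t,\eta_t)$ are at most the sum of those of its two independent components (Bradley, 2005), and the chain mixes geometrically. Davydov's (1968) inequality,

$$|\operatorname{Cov}(U,U')|\le C\|U\|_{2+\nu}\|U'\|_{2+\nu}\,\alpha^{\nu/(2+\nu)},$$

and (A₂) show that the autocovariances of these components are summable. Integrating in $\xi$, we obtain, uniformly in $h$,

$$\mathbb E\|\hat G_h(\theta_0)-G_h(\theta_0)\|^2+\mathbb E\|D\hat G_h(\theta_0)-DG_h(\theta_0)\|^2\le C/n. \tag{6.11}$$

Since $n^{-1/2}\sum_{h\le h_n}\exp(h^5)\le h_n\exp(-h_n^4)\to0$, with probability tending to one both deviations are at most $\exp(-h^5)$ for every $h\le h_n$. Moreover,

$$\|D^2\hat G_h\|\le\frac Cn\sum_{t\le n}(1+\|\mathbf X_t\|)^2$$

near $\theta_0$, and the right side converges to a constant by the ergodic theorem.

By (3.4), the bound $\|\hat G_h\|\le(R+1)\exp(-h^5)$ then holds at both $\theta_0$ and $\hat\theta_n$. Lemma 6 yields

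$$|\hat\theta_n-\theta_0|\le4(R+1)\exp(h_n^4-h_n^5).$$

The result follows because $h_n^5-h_n^4=\frac12\log n+O((\log n)^{4/5})$. ∎

*Proof of Theorem 4.* For large fixed $h$, inequality (6.10) gives $G_h(\theta_0)=0$, and $J$ is injective by (4.1). By (6.11) and Taylor's formula, with probability tending to one,

$$\|\hat G_h(\theta)-\hat G_h(\theta_0)\|\ge|\theta-\theta_0|/C$$

on a small neighbourhood of $\theta_0$. Since $\|\hat G_h(\tilde\theta_n)\|\le\|\hat G_h(\theta_0)\|$, it follows that $\tilde\theta_n-\theta_0=O_{\mathbb P}(n^{-1/2})$. The first-order condition $D\hat G_h(\tilde\theta_n)^*\hat G_h(\tilde\theta_n)=0$ now gives

$$\sqrt n(\tilde\theta_n-\theta_0)=-(J^*J)^{-1}\frac1{\sqrt n}\sum_{t=1}^nJ^*Z_h(\theta_0,\mathbf X_t)+o_{\mathbb P}(1).$$

Theorem 18.6.2 of Ibragimov and Linnik (1971) gives the central limit theorem for a centred stationary function of a strongly mixing sequence under three conditions: a finite moment of order $2+\nu$, summability of $\alpha(k)^{\nu/(2+\nu)}$, and summability in $L^{(2+\nu)/(1+\nu)}$ of the errors of its finite-window conditional expectations. All three follow from the estimates in the previous proof. The Cramér–Wold device completes the argument. ∎
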